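# Structure of Optimal Averaged Low-Thrust Transfers Between Circular Orbits with Nodal Precession

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-fuel transfer between non-equatorial circular orbits is studied in averaged dynamics with $J_2$ nodal precession. Cerf showed that a regular solution can be sought in three sequences, and left open the status of singular and mixed solutions. We prove that every local optimum costing more than the Edelbaum distance consists of a burn, a coast and a burn, some of them possibly empty. The only exception is a coast–burn–coast transfer between orbits with equal precession rates, and this exception does occur. The transfers whose cost equals the Edelbaum distance are described explicitly. The classification assumes no regularity of the control. It allows for mass variation, thrust on the node, and altitude bounds that are inactive at the endpoints. For Edelbaum steering with a constant acceleration bound and no altitude bounds, we also prove that an optimum costing more than the Edelbaum distance is unique for almost all data. If moreover the node is passive and the duration is long, we bound the error of the split Edelbaum strategy.

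## 1. Introduction

A vehicle that visits several objects in low orbit must make large changes of the right ascension of the ascending node (RAAN). When time is available, it can wait on a drift orbit and let the Earth's flattening turn the orbital plane. Mission design tools generally use one drift orbit per transfer. The question addressed here is whether several drift orbits, or a throttled engine, could do as well or better.

The closest result is due to Cerf [1], who added the precession to Edelbaum's averaged model [2]. By permuting arcs he showed that, if the switching function vanishes on no interval, a solution can be sought in the form thrust–coast–thrust (Property 6 of [1]). He also computed the singular extremals. Their optimality and their junctions with regular arcs were left open. Later work has enlarged the model and supplied general tests.

- In [3] the yaw switch is moved along the orbit, so that the thrust also acts on the RAAN.
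- In [4] an indirect method treats active RAAN changes together with altitude constraints and a drag sail.
- In [5] a parametric thrust law allows the engine to switch within each revolution. The three stages are postulated.
- In [6] a generalized Legendre–Clebsch condition is proved for singular extremals with an $L^1$ cost. It tests a given singular arc and does not bound the number of coasts.

To our knowledge, none of these works classifies the optimal transfers. This paper does so, and extends the result of [1] in three ways.

- The regularity assumption is removed. Singular and mixed solutions are not even locally optimal, except in one explicit family (Properties 4 and 5).
- The structure is necessary, and not merely available. A second coast is excluded, except in one configuration which really occurs (Properties 4 and 9).
- The classification holds with variable mass, altitude bounds and active RAAN steering, including free steering within the revolution.

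Almost-everywhere uniqueness and an error bound for the approximation used in [1] follow under narrower assumptions (Properties 7 and 8).

The idea of moving coast time along a fixed path comes from [1]. Disproving optimality by means of another trajectory of equal cost is in the spirit of the envelope method [7]. The plane geometry of Edelbaum transfers is classical, and their form under an altitude ceiling is due to Kéchichian [8]. The new step is to show that the path of an optimal transfer determines where the idle time is spent.

## 2. Problem Formulation and Analysis

### 2.1 Dynamics

A circular orbit is described by its velocity $V$, inclination $I$ and RAAN $\Omega$. Its precession rate is

$$w(V,I)=-kV^7\cos I,\qquad k>0. \tag{1}$$

Section 2 uses only that $w$ is smooth and that $w_I=\partial w/\partial I>0$ for $0<I<\pi$.

Let $s$ be the velocity impulse already spent. The maximal acceleration is a smooth function $F(s)>0$. It is constant in [1], and it is $F(0)e^{s/v_e}$ for an engine of constant thrust and exhaust velocity $v_e$. The control is $z=(u,\sigma)\in U\subset\mathbb R^3\times\mathbb R$, and

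$$\dot V=Fu_1,\qquad \dot I=\frac{cF}{V}u_2,\qquad \dot\Omega=w+\frac{cF}{V\sin I}u_3,\qquad \dot s=F\sigma. \tag{2}$$

Three steering models are considered.

- **Model 1 (Edelbaum steering, passive node).** Here $c=2/\pi$ and $U=\{|u|\le\sigma\le1,\ u_3=0\}$. Setting $u=\sigma(-\cos\beta,\sin\beta,0)$ gives the dynamics of [1].
- **Model 2 (Edelbaum steering, movable yaw switch).** Here $c=2/\pi$ and $U=\{|u|\le\sigma\le1\}$.
- **Model 3 (free steering).** Here $c=1$, and $U$ is the set of averages of $(a_T,\ a_N\cos\vartheta,\ a_N\sin\vartheta,\ \varsigma)$ over the argument of latitude $\vartheta$. The program $(a_T,a_N,\varsigma)(\vartheta)$ is any measurable function with $\sqrt{a_T^2+a_N^2}\le\varsigma\le1$.

In each model $U$ is compact and convex, contains $0$, and satisfies $|u|\le\sigma$. In Models 2 and 3 it is invariant under rotations of $(u_2,u_3)$. In Models 1 and 2 the inequality $|u|\le\sigma$ serves only to make $U$ convex: §2.3 shows that it is an equality at an optimum.

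The *throttle* is $\eta(z)=\min\{\eta\ge0:z\in\eta U\}$. It equals $\sigma$ in Models 1 and 2. A *burn* is an interval on which $\eta=1$ almost everywhere (a.e.), and a *coast* is one on which $\eta=0$ a.e. In Model 3 a burn may include engine cutoffs within each revolution.

### 2.2 Optimal Control Problem

The optimal control problem (OCP) is to minimize $J=s(T)$ over measurable controls, with $s(0)=0$. The duration $T$ and the end orbits $(V_0,I_0,\Omega_0)$ and $(V_f,I_f,\Omega_f)$ are fixed. The RAAN may be taken as a real number or modulo $2\pi$. An admissible transfer satisfies

$$0<I<\pi,\qquad V>0,\qquad V_-\le V\le V_+ .$$

We assume $0\le V_-<V_0,V_f<V_+\le\infty$. The bound $V_+$ is an altitude floor and $V_-$ is an altitude ceiling. The end precession rates are denoted $w_0$ and $w_f$.

A transfer is *locally optimal* if it minimizes $J$ among the admissible transfers whose state is uniformly close to its own. "Optimal" without qualification means globally optimal.

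Put $\theta=I/c$ and $x=Ve^{i\theta}$. The point $x$ moves in a plane sector, and Eq. (2) gives $|dx|\le ds$. Define

$$\phi=\frac{|I_f-I_0|}{c},\qquad \phi_*=\arccos\frac{V_-}{V_0}+\arccos\frac{V_-}{V_f}.$$

If $\phi\le\phi_*$, let $\gamma$ be the segment $[x_0,x_f]$. Otherwise let $\gamma$ join $x_0$ to $x_f$ by a tangent to the circle $V=V_-$, an arc of that circle, and a second tangent. The *Edelbaum distance* $D$ is the length of $\gamma$.

**Property 1: Lower bound and existence.** *Every admissible transfer has $J\ge D$, and equality requires that $x$ follow $\gamma$. An optimal transfer exists as soon as some admissible transfer costs less than $V_0\sin I_0+V_f\sin I_f$.*

*Proof.* The lower bound is clear if $\phi\le\phi_*$. Otherwise let $v$ be the minimum of $V$ on the transfer. The Cauchy–Schwarz inequality gives $|dx|\ge v|d\theta|+\sqrt{1-v^2/V^2}\,|dV|$. Hence

$$J\ge\Lambda(v):=v\phi+\sum_{j=0,f}\Big(\sqrt{V_j^2-v^2}-v\arccos\frac v{V_j}\Big).$$

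We have $\Lambda'(v)\ge\phi-\phi_*>0$ and $\Lambda(V_-)=D$. Equality forces $v=V_-$ and equality in the Cauchy–Schwarz inequality, which gives $\gamma$.

For existence, note that $|d(V\sin I)|\le ds$ and $|dV|\le ds$. Along a minimizing sequence, $V\sin I$ therefore stays away from zero and $V$ stays bounded. Filippov's existence theorem applies, since the velocity sets are compact and convex. ∎

We next separate the path of a transfer from its schedule. Let

$$r(t)=\int_0^t\eta\,dt,\qquad R=r(T),\qquad \tau=T-R.$$

The derivative of $X=(V,\,I,\,\Omega-\int_0^tw\,dt,\,s)$ is linear in $z$. So $X$ is a Lipschitz function of $r\in[0,R]$, which we call the *path*. It is generated by a control $\bar z(r)$ of unit throttle, with $z(t)=\eta(t)\bar z(r(t))$ a.e.

The *idle measure* $\nu$ is the image of $(1-\eta)\,dt$ under $t\mapsto r(t)$. Its mass is $\tau$, and its atoms are the coasts. The image of $dt$ is $dr+d\nu$, so

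$$\Omega(T)=X_3(R)+\int_0^Rw\,dr+\int_{[0,R]}w\,d\nu. \tag{3}$$

**Property 2: Rescheduling.** *Let $\nu'$ be a nonnegative measure on $[0,R]$ of mass $\tau$ with $\int w\,d\nu'=\int w\,d\nu$. There is an admissible transfer with the same path, endpoints and cost, whose idle measure is $\nu'$. It converges uniformly to the given transfer as $\nu'\to\nu$ in total variation. In particular, every admissible transfer can be replaced at equal cost by a burn–coast–burn transfer.*

*Proof.* Let $\tilde r(t)$ be the generalized inverse of $r\mapsto r+\nu'([0,r])$. It is nondecreasing and 1-Lipschitz, and $|\tilde r(t)-r(t)|\le\|\nu'-\nu\|$. The control $\dot{\tilde r}\,\bar z(\tilde r)$ follows the same path with idle measure $\nu'$, and Eq. (3) gives the same final RAAN.

For the last statement suppose $\tau>0$, and put

$$w_d=\frac1\tau\int w\,d\nu .$$

By continuity, $w(a)=w_d$ for some $a\in[0,R]$. Take $\nu'=\tau\delta_a$. ∎

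### 2.3 Extremal Analysis

We use the maximum principle for strong local minima of autonomous problems with state constraints [9, 10]. Write $-m$ for the costate of $s$, and set

$$\xi=\Big(p_V,\ \frac{cp_I}{V},\ \frac{cp_\Omega}{V\sin I}\Big),\qquad h=|\xi|,\qquad \mathcal H=p_\Omega w+F(\xi\cdot u-m\sigma).$$

In Model 1 the third component of $\xi$ is replaced by zero.

The principle provides the following multipliers for a locally optimal transfer, not all zero:

- a constant $p_\Omega$ and a function $p_V$ of bounded variation;
- absolutely continuous functions $p_I$ and $m$, with $m(T)\ge0$;
- nonnegative measures $\mu_\pm$ supported on $\{V=V_\pm\}$.

The control maximizes $\mathcal H$ a.e., and the maximum equals a constant $H$ a.e. With $K=\max_U(\xi\cdot u-m\sigma)\ge0$,

$$H=p_\Omega w+FK,\quad dp_V=-\mathcal H_V\,dt+d\mu_+-d\mu_-,\quad \dot p_I=-\mathcal H_I,\quad \dot m=F'(s)K. \tag{4}$$

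Where $K>0$, every maximizing control has unit throttle. Therefore $K=0$ a.e. on $\{\eta<1\}$. If $\tau>0$, integrating the first relation of Eq. (4) against $(1-\eta)\,dt$ gives

$$H=p_\Omega w_d,\qquad FK=p_\Omega(w_d-w)\ge0. \tag{5}$$

**Property 3: Case $p_\Omega=0$.** *If $p_\Omega=0$ and $H=0$, then $J=D$. This applies in particular when $p_\Omega=0$ and $\tau>0$.*

*Proof.* Here $K=0$, so $m$ and $p_I$ are constant. In all three models $K=0$ implies $h\le m$. If $m=0$, then $\xi=0$ a.e., and Eq. (4) makes all the multipliers vanish. So we may take $m=1$.

From $\xi\cdot u=\sigma$, $|u|\le\sigma$ and $h\le1$, we obtain $u=\sigma\xi$, with $h=1$ wherever $\sigma>0$. With $q=Vp_V$ and $b=cp_I$, this gives

$$V\,dV=q\,ds,\qquad V^2d\theta=b\,ds,\qquad dq=ds+V(d\mu_+-d\mu_-),$$

and $q^2+b^2=V^2$ holds $ds$-a.e. Away from the altitude bounds, these equations make $dx/ds=e^{i\theta}(q+ib)/V$ a constant unit vector. The motion there is along a line at distance $|b|$ from the origin.

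The function $q$ is nondecreasing while $V>V_-$. Once $V$ increases, $q$ is therefore positive and remains so. Thus $V$ is first nonincreasing and then nondecreasing. It never reaches $V_+$, and $\mu_+=0$.

If $V_-$ is not reached, the path is a segment. Then $J=|x_f-x_0|\le D$, and Property 1 gives $J=D$.

Otherwise $V=V_-$ on a maximal interval $[t_1,t_2]$, possibly a point. Across this interval $q$ passes from $-\sqrt{V_-^2-b^2}$ to $+\sqrt{V_-^2-b^2}$. Suppose $|b|<V_-$. Then $q\,ds=V\,dV=0$ forces $s$ to be constant on $[t_1,t_2]$. So $q$ cannot increase there, which is a contradiction. Hence $|b|=V_-$ and both segments are tangent to the circle. Since $\theta$ is monotone, the path is $\gamma$. ∎

We can now check that $|u|=\sigma$ a.e. at a local optimum of Models 1 and 2. The equality holds wherever $h>0$. If $p_\Omega\ne0$, then $h>0$ a.e., because $p_I$ is strictly monotone in Model 1 and $\xi_3\neq0$ in Model 2. The case $p_\Omega=H=0$ has just been treated. If $p_\Omega=0$ and $H>0$, Eq. (4) shows that $h=H/F+m$ is constant, and it is positive at $t=T$.

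### 2.4 Regular Solution

The main result states that the regular structure is forced.

**Property 4: Structure of all local optima.** *Consider any of Models 1, 2 and 3, with any acceleration law $F$ and altitude bounds as in §2.2. A locally optimal transfer with $J>D$ has one of the following forms, in which some sequences may be empty:*

1. *burn–coast–burn;*
2. *coast–burn–coast, where both coasts can be nonempty only if $w_0=w_f$.*

*If there is a coast, its precession rate $w_d$ is the maximum or the minimum of $w$ along the path. This value is attained either at a single point of the path or at its two ends only.*

*Proof.* If $\tau=0$, the transfer is a single burn. Assume $\tau>0$. We have $R>0$ because $J>0$, and $p_\Omega\ne0$ by Property 3. By Eq. (5), $w_d$ is an extreme value of $w$ on the path, and $\nu$ is carried by the closed set

$$Z=\{r\in[0,R]:w(r)=w_d\}.$$

It suffices to prove that $Z$ is a single point or equals $\{0,R\}$. Suppose that it is neither.

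*Step 1: two local optima with the same path.* We first choose $a<b$ in $Z$ such that $Z'=Z\setminus(a,b)$ has positive $\nu$-mass and contains a point of $(0,R)$ together with another point.

- If $Z$ is not an interval, take for $(a,b)$ a gap of $Z$. Then $Z'=Z$.
- If $Z$ is an interval, take two disjoint open intervals whose closures lie in its interior. Keep one that does not carry all of $\nu$.

Move the whole mass of $Z'$ to one or the other of those two points. The two resulting measures differ on $(0,R)$. So one of them, $\tilde\nu$, differs from $\nu$ on $(0,R)$, while it agrees with $\nu$ on $(a,b)$.

By Property 2, each measure $(1-\epsilon)\nu+\epsilon\tilde\nu$ defines an admissible transfer of cost $J$. For small $\epsilon\ge0$ this transfer is close to the given one, and hence is locally optimal too. By Property 3 its multipliers can be scaled so that $p_\Omega=\pm1$.

Among three values of $\epsilon$, two give the same sign. We thus have two local optima with the same path, the same $w_d$ and the same $p_\Omega$. Their idle measures $\nu^{(1)}$ and $\nu^{(2)}$ agree on $(a,b)$ but not on $(0,R)$.

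*Step 2: the costates as functions of $r$.* Except at the countably many atoms, each $r$ corresponds to a single date. The Lipschitz map $r(t)$ sends null sets, and the set $\{\eta=0\}$, to null sets. So for a.e. $r$ the maximum condition holds at the corresponding date with $\eta>0$. The control $\bar z(r)=(\bar u,\bar\sigma)$ is then a maximizer as well, because either $\eta=1$ or $K=0$.

By Eq. (5), both transfers have the same $K=p_\Omega(w_d-w)/F$, which vanishes on $Z$. On $(0,R)$, Eq. (4) becomes

$$dp_I^{(j)}=-p_\Omega w_I\,(dr+d\nu^{(j)})+p_\Omega\frac{cF\bar u_3\cos I}{V\sin^2I}\,dr,\qquad dm^{(j)}=F'K\,dr. \tag{6}$$

Consequently

$$d\big(p_I^{(1)}-p_I^{(2)}\big)=-p_\Omega w_I\,d\big(\nu^{(1)}-\nu^{(2)}\big). \tag{7}$$

We will show that $p_I^{(1)}=p_I^{(2)}$ for a.e. $r$. Since $p_\Omega w_I\ne0$, Eq. (7) then gives $\nu^{(1)}=\nu^{(2)}$ on $(0,R)$, which contradicts Step 1.

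*Step 3: Models 2 and 3.* We have $\xi_3\ne0$, and we claim that $(\bar u_2,\bar u_3)$ is a positive multiple of $(\xi_2,\xi_3)$. In Model 2 this follows from $\bar u=\xi/h$.

In Model 3, put $n(\vartheta)=\xi_2\cos\vartheta+\xi_3\sin\vartheta$, which is nonzero a.e. A program realizing $\bar z$ maximizes $\xi_1a_T+na_N-m\varsigma$ for a.e. $\vartheta$. Hence $na_N>0$ a.e. on $\{\varsigma>0\}$. This set has positive measure because $\bar z\neq0$, so $\xi_2\bar u_2+\xi_3\bar u_3>0$. The rotation invariance of $U$ then proves the claim.

In both models it follows that

$$p_I^{(j)}=\frac{p_\Omega\,\bar u_2}{\bar u_3\sin I},$$

which does not depend on $j$.

*Step 4: Model 1.* Here $\bar\sigma=1$, and the maximum condition gives, a.e.,

$$\xi^{(j)}=h^{(j)}\bar u,\qquad h^{(j)}=K+m^{(j)}.$$

We use the second formula as a Lipschitz representative of $h^{(j)}$. Since $ds=F\,dr$, we have $dK=-p_\Omega\,dw/F-F'K\,dr$. Therefore

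$$dh^{(j)}=-\frac{p_\Omega}{F}\,dw. \tag{8}$$

By Eq. (6), $M=m^{(1)}-m^{(2)}$ is constant, and $\xi^{(1)}-\xi^{(2)}=M\bar u$.

Suppose $M\ne0$. By Eq. (7), $p_I^{(1)}-p_I^{(2)}$ is a constant $C$ on $(a,b)$. There we obtain $\bar u_2=cC/(MV)$, and hence $p_I^{(1)}=(C/M)h^{(1)}$. Differentiating and using Eqs. (6) and (8) gives

$$\frac CM\,dw=Fw_I\,(dr+d\nu^{(1)})\qquad\text{on }(a,b).$$

The left side has integral zero, because $w(a)=w(b)=w_d$. The right side has a positive integral. This is impossible, so $M=0$ and $\xi^{(1)}=\xi^{(2)}$ a.e. In particular $p_I^{(1)}=p_I^{(2)}$ a.e. ∎

The altitude multipliers do not appear in Eqs. (6)–(8). This is why no assumption is needed on the contacts with the floor or the ceiling.

### 2.5 Singular Solution

By Property 4, a local optimum can use an intermediate throttle on a set of positive measure only if $J=D$. This case can be solved explicitly. Parametrize $\gamma$ by arc length, and put

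$$T_\gamma=\int_0^D\frac{ds}{F(s)},\qquad \Omega_\gamma=\int_0^D\frac{w(\gamma(s))}{F(s)}\,ds.$$

**Property 5: Transfers of cost $D$.** *In Models 1 and 2, a transfer of cost $D$ exists if and only if $\gamma$ avoids the origin, $T\ge T_\gamma$, and*

$$\Omega_f-\Omega_0\in\Omega_\gamma+(T-T_\gamma)\,\big[\min_\gamma w,\ \max_\gamma w\big]. \tag{9}$$

*In Model 3 one must also have $I_0=I_f$. The optimal transfers are then exactly those that follow $\gamma$ with $|dx|=ds$ and with an idle measure of mass $T-T_\gamma$ such that $\int w\,d\nu=\Omega_f-\Omega_0-\Omega_\gamma$. If $\Omega$ is an angle, these relations are read modulo $2\pi$.*

*Proof.* By Property 1, $J=D$ means that $x$ follows $\gamma$ with $\sqrt{u_1^2+u_2^2}=\sigma$. In particular $u_3=0$. In Model 3 this equality forces $(a_T,a_N\cos\vartheta,a_N\sin\vartheta)$ to have a fixed direction. So $a_N=0$, and $I$ is constant.

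In all cases $\eta=\sigma$, so $R=T_\gamma$. The statement now follows from Eq. (3) and the construction in Property 2. ∎

In the interior of the interval (9), any measure of small enough mass can be completed by one coast into an optimal idle measure. There are then optimal transfers with singular arcs, and others with any number of coasts. The hypothesis $J>D$ in Property 4 is therefore necessary.

### 2.6 Solution Recap

| Cost | End rates | Locally optimal transfers | Intermediate throttle |
|---|---|---|---|
| $J=D$ | any | path $\gamma$, scheduled as in Property 5 | possible |
| $J>D$ | $w_0\ne w_f$ | burn–coast–burn | never |
| $J>D$ | $w_0=w_f$ | burn–coast–burn or coast–burn–coast | never |

Table 1: Classification of the local optima (sequences may be empty)

## 3. Solution Method

From now on $F$ is constant, there are no altitude bounds, and the model is 1 or 2. The multiplier $m$ is then constant. We write $\nabla w=(w_V,cw_I/V,0)$ for the gradient of $w$ in the $x$-plane. It never vanishes.

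### 3.1 Shooting Problem

The shooting problem of [1] has the initial costate and the junction dates as unknowns. Its equations are the final conditions and the vanishing of the switching function at the junctions.

**Property 6: Junctions.** *Let a local optimum have $J>D$ and a single coast, of duration $\tau>0$. Then $m$ can be scaled to $1$. At each junction $h=1$ and $\dot h\ne0$. At the drift orbit,*

$$|p_\Omega|\,\tau\,|\nabla w|\le2. \tag{10}$$

*If the coast lies between two burns, the thrust directions $u^-$ and $u^+$ before and after it satisfy*

$$u^+-u^-=-p_\Omega\tau\nabla w,\qquad p_\Omega\tau|\nabla w|^2=2\nabla w\cdot u^-=-2\nabla w\cdot u^+. \tag{11}$$

*Proof.* On the coast, $h\le m$ and $\dot\xi=-p_\Omega\nabla w$ is a nonzero constant. This gives $m>0$, and with $m=1$ it gives Eq. (10).

On a burn $h\ge1$, so $h=1$ and $u=\xi$ at a junction. This gives Eq. (11). On the coast $h^2$ is a strictly convex quadratic in time, bounded by $1$. Its derivative is therefore nonzero at a junction. Finally, $h\dot h=-p_\Omega\nabla w\cdot\xi$ holds on burns as well as on coasts, so $\dot h$ is continuous there. ∎

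**Property 7: Uniqueness.** *Fix $F$ and the initial orbit. For almost every $(V_f,I_f,\Omega_f,T)$, an optimal transfer with $J>D$, if there is one, is the only optimal transfer. It has exactly one coast, and the Jacobian of its shooting problem is invertible.*

*Proof.* Write $y=(V_f,I_f,\Omega_f)$ and $p=(p_V,p_I,p_\Omega)$, and let $J^*$ be the infimum of the cost. We discard four null sets of data.

First discard the data with $w_f=w_0$.

Next discard the data with $J^*=FT$. They form a Borel set, because the data reachable at all, and the data reachable at cost less than $FT$, form $\sigma$-compact sets by Filippov's theorem. Along each line $T\mapsto(V_f,I_f,\Omega_*+w_fT,T)$ the value $J^*$ is nonincreasing, since a final coast can be appended. Each such line thus contains at most one of these data, and Fubini's theorem applies.

For the remaining data, an optimum with $J>D$ has exactly one coast, by Property 4. By Property 6 and the implicit function theorem, it belongs to a smooth family parametrized by $(p(0),T)$. The members of the family solve the state and costate equations with the same order of sequences, and have $h=1$ at the junctions. Countably many such families contain all these optima.

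By Sard's theorem we may discard the critical values of the maps $(p(0),T)\mapsto(y,T)$. At every remaining optimum $\partial y/\partial p(0)$ is invertible. The Jacobian of the junction equations with respect to the junction dates is triangular with nonzero diagonal. So the full shooting Jacobian is invertible.

The remaining optima lie on countably many smooth local branches, with costs $J_n(y,T)$. The first variation formula gives $\partial J_n/\partial y=p(T)$. Each set

$$\{J_n=J_{n'},\ \ \partial J_n/\partial y\ne\partial J_{n'}/\partial y\}$$

is contained in a hypersurface, and we discard these sets too.

Two optima for the same remaining data now have the same final costate, and hence the same $w_d=H/p_\Omega$. Follow them backward in time. By Property 4 both burn until $w=w_d$, this burn being empty if $w_f=w_d$. By the strict convexity of $h^2$, both then coast until $h$ returns to $1$ or $t=0$. Any remaining time is a burn. The two transfers therefore coincide. ∎

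### 3.2 Split Edelbaum Strategy

Consider Model 1. The split Edelbaum strategy (SES) of [1] burns along a segment from $x_0$ to a drift orbit $x$, coasts there, and burns along a segment to $x_f$. Let $J_{\rm SES}$ be the infimum of the cost of the admissible transfers of this kind. In [1] it is observed numerically to be close to the cost of the shooting solution. The following bound compares it with the global minimum $J^*$.

**Property 8: Error of the SES.** *Suppose that some admissible transfer costs at most $\bar J<FT$, and that the ellipse*

$$E=\{x:|x-x_0|+|x-x_f|\le1.02\,\bar J\}$$

*lies in the open sector $V>0$, $0<I<\pi$. Let $G$ and $g$ be the maximum and the minimum of $|\nabla w|$ on $E$, and put*

$$\varepsilon=\frac Gg\,\frac{\bar J}{FT-\bar J}.$$

*If $\varepsilon\le1/5$, then $J^*\le J_{\rm SES}\le(1+\varepsilon^2/2)\,J^*$.*

*Proof.* Transfers of cost at most $\bar J$ stay in $E$, so an optimum exists. By Property 2 we take it with a single coast, at a point $x_d$. If $J^*=D$, it is already an SES transfer.

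Otherwise put $L=J^*$ and $\alpha=GL/(gF\tau)\le\varepsilon$. In Cartesian coordinates the costate $\mathbf p$ of $x$ obeys $\dot{\mathbf p}=-p_\Omega\nabla w$. On the burns $|\mathbf p|\ge1$ and $\dot x=F\mathbf p/|\mathbf p|$. By Eq. (10), the curvature of the burns is at most $\kappa=2\alpha/L$.

For $x\in E$ put $d_j=|x-x_j|$ and $d=d_0+d_f$. The RAAN change $\Phi(x)$ of the SES through $x$ is given by

$$F\Phi(x)=FTw(x)+\sum_{j=0,f}d_j\int_0^1\big[w(x+\rho(x_j-x))-w(x)\big]\,d\rho. \tag{12}$$

The RAAN change $\Delta\Omega$ of the optimum is given by the same formula at $x=x_d$. The chords are replaced by the burns, traversed at constant speed, and the $d_j$ by the burn lengths $\ell_j$.

At parameter $\rho$, a burn is within $\kappa\ell_j^2\rho(1-\rho)/2$ of its chord. Projection on the tangent at its midpoint gives $\ell_j-d_j\le\kappa^2\ell_j^3/24$. The integral in Eq. (12) is at most $Gd_j/2$ in absolute value. Therefore

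$$F|\Phi(x_d)-\Delta\Omega|\le G\sum_j\Big(\frac{\kappa\ell_j^3}{12}+\frac{\kappa^2\ell_j^4}{48}\Big)\le\frac{11}{60}\,GL^2\alpha. \tag{13}$$

Now move $x$ from $x_d$ along the gradient line of $w$, in either direction, by a distance at most $\delta=\alpha^2L/4\le L/100$. Then $d\le L+2\delta\le1.02L<FT$. So $x$ stays in $E$, and the SES fits within the duration $T$.

Differentiating Eq. (12) with respect to arc length, in the direction of increasing $w$, gives a.e.

$$F\Phi'\ge(FT-d)g-Gd\ge\frac{GL}{\alpha}(1-1.04\,\alpha)\ge0.792\,\frac{GL}{\alpha}.$$

Over the distance $\delta$, the quantity $F\Phi$ thus changes by at least $0.198\,GL^2\alpha$, which exceeds the bound (13). Hence $\Phi(x)=\Delta\Omega$ at some point of this arc. The corresponding SES costs at most $L+2\delta=(1+\alpha^2/2)L$. ∎

## 4. Application Case

Both applications use Model 1, under the assumptions of Section 3.

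### 4.1 Orbits with Equal Precession Rates

Two sun-synchronous orbits have $w_0=w_f$. The second form in Property 4 can indeed be optimal for such orbits. Let $I_s\approx102.93^\circ$ be the retrograde inclination defined by $6\tan^2I_s=49/c^2-7$. This value also appears in the singular analysis of [1].

**Property 9: Optimal transfers with two coasts.** *Let $x_0\ne x_f$ have equal precession rates and inclinations in $(90^\circ,I_s)$. Assume $FT>D$, and take $\Omega$ real. Let $\Omega_f-\Omega_0$ lie at a distance $\delta>0$ below the interval (9). For small $\delta$, the minimum cost exceeds $D$ and is attained by a coast–burn–coast transfer with both coasts nonempty.*

*Proof.* Write $(w/k)^{1/7}=V\psi(\theta)$, with $\psi=(-\cos c\theta)^{1/7}$. The Hessian of this function in the $x$-plane is zero in the radial direction and equals $(\psi+\psi'')/V$ in the angular direction. Moreover,

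$$1+\frac{\psi''}{\psi}=1-\frac{c^2}{7}-\frac{6c^2}{49}\tan^2I<0\qquad\text{for }90^\circ<I<I_s.$$

The segment $\gamma$ is not radial, so $w^{1/7}$ is strictly concave on it. Thus $w>w_0$ inside $\gamma$, the slopes of $w$ at both ends are nonzero, and $\nabla w$ is normal to $\gamma$ at an interior maximum.

The target RAAN can be reached by a short excursion beyond $x_0$ along the line of $\gamma$, with the coast at the turning point. So $J^*\to D$ as $\delta\to0$. An optimum exists by Property 1, and $J^*>D$ by Property 5. Take it with a single coast, at $x_d$.

As $\delta\to0$, the paths converge to $\gamma$ and $\tau\to T-D/F>0$. Eq. (3) then gives $w_d\to w_0$, so $x_d$ approaches the ends of $\gamma$.

Suppose that the coast lies between two burns for a sequence $\delta\to0$. By Eq. (10), we may assume that $x_d$, $u^\pm$ and $p_\Omega$ converge. The longer burn then converges, with its costate, to a solution of the burn equations that runs along $\gamma$. In the limit $\mathbf p$ is parallel to $\gamma$, and hence so is $p_\Omega\nabla w$. At the interior maximum this forces the limit of $p_\Omega$ to be zero.

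However, Eq. (11) shows that $|p_\Omega|\tau|\nabla w|^2$ tends to twice the absolute slope of $w$ at an end of $\gamma$, which is nonzero. This is a contradiction.

For small $\delta$ the coast is therefore at an end of the path. Since $w_0=w_f$, Property 2 allows it to be divided in any proportion between the two ends. ∎

### 4.2 Debris Removal Example

The example of [1] goes from $(7450.0\ \mathrm{m/s},\,98^\circ)$ to $(7398.6\ \mathrm{m/s},\,99^\circ)$. The duration is 100 days, the RAAN change is $128.2^\circ$, and $F=3.5\times10^{-3}\ \mathrm{m/s^2}$.

On $\gamma$ we have $0<w<1.04$ deg/day, so Eq. (9) fails. Also $w_0\ne w_f$. By Properties 4 and 5, every local optimum of this example is burn–coast–burn.

A transfer costing 598.1 m/s is reported in [1]. Accepting its feasibility, we take $\bar J=600$ m/s, and a global optimum exists. The ellipse $E$ lies within 306 m/s of the midpoint of $\gamma$. On it,

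$$7117\le V\le7730\ \mathrm{m/s},\qquad 96.9^\circ\le I\le100.1^\circ .$$

From $|\nabla w|=kV^6\sqrt{49\cos^2I+c^2\sin^2I}$ we get $G/g<2.2$. With $FT=30240$ m/s this gives $\varepsilon<0.0446$.

By Property 8, the best SES transfer is within 0.1%, or 0.6 m/s, of the global minimum over all measurable controls.

## 5. Conclusion

The optimal averaged transfers between non-equatorial circular orbits have been classified. Either the cost equals the Edelbaum distance and the solutions are explicit, or every local optimum has at most three sequences and no intermediate throttle. In the second case there is at most one coast, unless the end orbits precess at the same rate. This settles the questions on singular and mixed solutions raised in [1]. The classification remains valid with mass variation, altitude bounds and active RAAN steering.

Under the assumptions of Section 3, an optimum costing more than the Edelbaum distance is unique for almost all data. With a passive node and a long duration, the relative error of the split Edelbaum strategy is at most of second order in the ratio of burn time to coast time.

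The proofs rely on the fact that a coast changes only the RAAN. They do not cover drag, eclipses, eccentric drift orbits or the unaveraged dynamics.

## Acronyms

| | |
|---|---|
| OCP | Optimal control problem |
| RAAN | Right ascension of the ascending node |
| SES | Split Edelbaum strategy |
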